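# A modification of the Jacobi-Davidson correction: approximate zeros of unmixed sparse systems in time polylogarithmic in the degree

Claude

*Autonomous unpublished manuscript*

The correction equation of the Jacobi-Davidson method can become singular, and a least squares correction can then stall. We modify the correction step so that a weighted determinant of its matrix stays bounded away from zero. The resulting method is deterministic and applies to bounded holomorphic maps known only through their values. Given $n$ sparse Laurent polynomials in $n$ variables with a common full-dimensional Newton polytope, it computes one complex zero with normwise backward error $\varepsilon$. The number of bit operations is polynomial in the input length and in $\log(1/\varepsilon)$. The exponents are written in binary, so the degree may be exponentially large, and no condition number enters the bound. The same holds when the polytopes are integer dilates of one polytope, and for sparse multiparameter and tensor eigenvalue problems. For a bounded square holomorphic system on a bounded convex domain, polynomially many evaluations give either a residual at most $\varepsilon$, or a point near the boundary whose residual exceeds the initial one by at most $\varepsilon$.

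**keywords:** Jacobi-Davidson method, Correction equation, Sparse polynomial systems, Multiparameter eigenvalue problems, Global convergence

## 1 Introduction

The Jacobi-Davidson method [17] improves an approximate eigenvector by solving a linear correction equation. Ravibabu [14] pointed out that this equation may have no solution, and replaced it by a least squares problem. Without subspace expansion, this gives the alternating Rayleigh quotient iteration of Parlett [13]. Its residuals never increase, but it can stagnate at a singular vector. Stagnation occurs only where the original correction matrix is singular. We therefore use the determinant of that matrix to steer the iteration. The analysis needs only holomorphy, and it gives three results.

First, we compute a zero with backward error $\varepsilon$ of any square sparse system whose equations share a full-dimensional Newton polytope (an *unmixed* system). The time is polynomial in the number of variables, the number of terms, the length of the coefficients, the **logarithm** of the degree, and $\log(1/\varepsilon)$ (Theorem 4.2). This yields eigen pairs of sparse multiparameter and tensor eigenvalue problems. Second, the polytopes may be different integer dilates of one polytope, with the factors written in binary (Theorem 5.1). This covers all sparse systems of $n$ homogeneous equations in $n+1$ variables, whatever their degrees. Third, for a bounded square holomorphic system on a convex domain, we reach an approximate zero or the boundary in polynomial time, with essentially no increase in the residual (Theorem 5.2).

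The published solutions of Smale's 17th problem [3, 4, 10] bound the average cost for dense random systems. The smoothed bound in [4] is polynomial in the reciprocal of the perturbation size. Bürgisser, Cucker and Lairez [5] treat systems given by evaluation, with an average cost polynomial in the degree and in a conditioning parameter. Malajovich [11] bounds the cost of sparse homotopy by the condition length of the path. The bounds known to us that are polylogarithmic in the degree concern one variable [9, 15] or binomial systems [12]. Aldi, Gharibian and Rudolph [1] record the worst-case problem for square homogeneous systems as open. For the ordinary eigenvalue problem, Colbrook [6] has a deterministic algorithm of nearly cubic arithmetic cost. For multiparameter problems, the cost of operator determinants and of the contour method [7] is exponential in the number of parameters.

Several ingredients are borrowed. High order steps governed by the radius of convergence of an inverse branch go back to Shub and Smale [16]. Estimating this radius from Taylor coefficients is used in path tracking [18]. Approaching the nearest singularity by trying points on a circle is used for eigenvalues in [2]. The subharmonicity of minus the logarithm of such a radius is a classical theorem of Hartogs. We combine the radius and the determinant into a strictly subharmonic merit function, which remains effective exponentially close to the boundary of the domain. The last property is what permits exponential degrees.

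Section 2 recalls the correction equations and fixes the model of computation. Section 3 describes and analyses the modified method. Section 4 applies a single run of it to sparse systems and eigenvalue problems. Section 5 treats the results that need restarting, and Section 6 concludes.

## 2 Correction equations and the model of computation

Let $A$ be a square matrix and $u$ a unit vector. Put $\theta=u^*Au$ and $r=(A-\theta I)u$. The Jacobi-Davidson correction $v$ solves

$$(I-uu^*)(A-\theta I)v=-r,\qquad v\perp u. \tag{1}$$

The least squares correction of [14] instead minimizes $\|r+(A-\theta I)v\|_2$ over $v\perp u$. Equation (1) is Newton's equation $(A-\theta I)v-\vartheta u=-r$ with the eigenvalue correction $\vartheta$ eliminated. Accordingly, for any system of equations we call the Jacobian its *correction matrix*.

From now on, $\|\cdot\|$ is the maximum norm or the operator norm that it induces. A *domain* is an open convex set $\Omega$ of complex vectors contained in the tube $\{x:|\operatorname{Re}x_j|<1\text{ for all }j\}$. Every bounded open convex set is a domain after scaling. Let $\delta(x)$ be the distance from $x$ to the complement of $\Omega$. This function is $1$-Lipschitz, and it is concave on $\Omega$.

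A point is *rational* if its real and imaginary parts are rational. A function is *given* if a routine returns its value at a rational point with any requested error $2^{-b}$. A domain is given if $\delta$ is given. A call costs $b$ plus the bit length of the point, and all other work is counted in bit operations. If the routines run in polynomial time, then our polynomial bounds are bounds for a Turing machine.

## 3 Modification to the correction step

The least squares correction always exists, but it may be of no use.

**Example 1.** Let $A=\operatorname{diag}(1,-1)$ and $u=(1,1)^t/\sqrt2$. Then $\theta=0$, the residual $r$ spans $u^\perp$, and $Ar=u$. Thus $\|r+Av\|_2^2=1+\|v\|_2^2$ for $v\perp u$, and the least squares correction is zero.

**Observation 1.** *If $r\ne0$ and $v=0$ is a least squares correction, then (1) has no solution.*

*Proof.* The normal equations give $r^*(A-\theta I)v=0$ for all $v\perp u$. Since $r\perp u$, multiplying (1) by $r^*$ would give $0=-\|r\|_2^2$. ∎

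We now construct a method that keeps away from singular correction matrices. Its data are:

- a given domain $\Omega\subset\mathbb C^{n+1}$, where $n\geq 1$, and an integer $L\ge n+1$;
- a given holomorphic map $F:\Omega\to\mathbb C^n$ with $\|F\|\le2^L$;
- a rational point $x^0$ with $\delta(x^0)\ge2^{-L}$;
- a linear form $\ell$ with integer coefficients whose absolute values sum to at most $L$.

No assumption is made on the rank of $DF$. The task is to follow a level set of $F$ to the boundary, that is, to find $x\in\Omega$ with

$$\delta(x)\le2^{-L},\qquad \|F(x)-F(x^0)\|\le2^{-L},\qquad \operatorname{Re}\ell(x-x^0)\ge-1. \tag{2}$$

The last condition will serve to exclude unwanted parts of the boundary.

Write $x=(z,t)\in\mathbb C^n\times\mathbb C$. Put $\delta_0=2^{-L-3}$ and $\Lambda=n(2L+8)$. For $0<\sigma\le2^{-L-5}$, define

$$H_i(x)=F_i(x)-F_i(x^0)+\sigma\big(e^{x_i-x_i^0}-1\big)\quad(1\le i\le n),\qquad J=\det\partial_zH .$$

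The added term has modulus at most $9\sigma<2^{-L-1}$ on $\Omega$.

The number $J(x^0)$ is a monic polynomial of degree $n$ in $\sigma$. One of the $n+1$ values $\sigma=k2^{-L-5}/(n+1)$, $1\le k\le n+1$, is at distance at least $2^{-L-5}/(2n+2)\ge2^{-2L-5}$ from all its roots. By trying these values, we fix one with $|J(x^0)|\ge2^{-\Lambda}$. Where $\delta>\delta_0/8$, Cauchy's estimate gives $\|DH\|\le2^{2L+8}$, and hence $|J|\le2^\Lambda$. The weighted determinant is

$$W(x)=J(x)\exp\big((2\Lambda+1)\,\ell(x-x^0)\big).$$

Let $U=\{\delta>\delta_0/4\}$, and let $S=CnL^2\ge100$ for a sufficiently large absolute integer constant $C$. Then $\delta_0\ge 2^{3-S}$ and $|W(x^0)|\ge2^{3-S}$. By Cauchy's estimates and Cramer's rule, on the convex set $U$ we have

$$\|H\|,\ \|DH\|,\ \|D^2H\|,\ |W|,\ \|DW\|\le2^S,\qquad \|(\partial_zH)^{-1}\|\le2^S/|W|. \tag{3}$$

The remaining parameters are

$$\kappa=\frac{10^{-4}}S,\qquad \eta=\frac\kappa{50},\qquad \beta=\frac{\eta}{144S^2},\qquad m=\frac{10S}\kappa,\qquad N=2m+1,\qquad \omega=e^{2\pi i/N}.$$

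They satisfy $\kappa\ge2^{-S/2}$ and $(1-\kappa)^m\le2^{-14S}$.

The first lemma describes repeated correction with a fixed matrix.

**Lemma 3.1.** *Let $y=(z_0,t)$ satisfy $\delta(y)\ge\delta_0/2$, $|W(y)|\ge2^{-S}$ and $\|H(y)\|\le2^{-7S}$. Then $H(\cdot,t)$ has exactly one zero $z$ with $\|z-z_0\|\le2^{-4S}$. The iteration*

$$z_{j+1}=z_j-(\partial_zH(y))^{-1}H(z_j,t)$$

*converges to it, and each step at least halves the error. Write $y^\#=(z,t)$. If $y$ depends holomorphically on a parameter, then so does $y^\#$.*

*Proof.* The ball of radius $2^{-4S}$ about $y$ lies in $U$. By (3), the derivative of the iteration map has norm at most $2^{2S}2^S2^{-4S}\le1/2$ there. The map moves $z_0$ by at most $2^{-5S}$. So it is a contraction of the ball into itself. The iterates are holomorphic in the parameter and converge uniformly. ∎

Passing from $y$ to $y^\#$ changes $\delta$ by at most $2^{-4S}$ and $W$ by at most $2^{-3S}$.

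Call $x$ *regular* if

$$H(x)=0,\qquad \delta(x)>\delta_0,\qquad |W(x)|\ge|W(x^0)|/2 .$$

Call a regular point *active* if $\delta(x)\ge2\delta_0$. The point $x^0$ is active. Whenever the method produces a new regular point, it applies the following **stopping rule**: compute $\delta(x)$ with error at most $\delta_0$, and stop the whole method if the result is at most $3\delta_0$. If the method stops, then $\delta(x)\le4\delta_0$. Otherwise $x$ is active.

Through an active point $x=(z,t)$ there is a unique local holomorphic solution $x(\tau)=(z(\tau),t+\tau)$ of $H=0$, which we call its *branch*. Let $\rho(x)$ be the supremum of the radii $r$ such that the branch extends holomorphically to $|\tau|<r$ with values in $\{\delta>\delta_0\}$. The last coordinate shows that $\rho(x)\le1$. For $|\tau|\le2^{-8S}$, Lemma 3.1 applies to $(z,t+\tau)$ and gives

$$x(\tau)=(z,t+\tau)^\#,\qquad\text{so that}\qquad \rho(x)\ge2^{-8S}. \tag{4}$$

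Write $x(\tau)=\sum_ja_j\tau^j$. For $j\ge1$ and $r<\rho(x)$, the vector $a_jr^j$ is twice a Fourier coefficient of $\operatorname{Re}x(re^{i\phi})$. Since $\Omega$ lies in the tube,

$$\|a_j\|\le2\rho(x)^{-j}\qquad(j\ge1). \tag{5}$$

The merit function is

$$\psi(x)=\ln|W(x)|+\beta s(x)^2,\qquad s(x)=\ln\frac2{\rho(x)} .$$

By (4), $0<s\le6S$. Therefore

$$0\le\psi(x)-\ln|W(x)|\le\eta/4. \tag{6}$$

Finitely many Taylor coefficients need not reveal a nearby singularity. The next algorithm overcomes this difficulty: each pass either increases $|W|$ or determines $\rho$ accurately.

**Algorithm 1** (radius search from an active point $x$).

Step 1: Compute the Taylor polynomial $p$ of degree $m$ of the branch through $x$.

Step 2: Test the radii $r=1,\,1-\kappa,\,(1-\kappa)^2,\dots$ in turn by approximating $\min_k\delta(p(r\omega^k))$. Accept if this minimum is at least $\delta_0-2^{-5S}$, and reject if it is below $\delta_0-2^{-4S}$. In between, either answer is allowed. Let $r_0$ be the first accepted radius, and put $r_j=(1-\kappa)^jr_0$.

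Step 3: Put $\chi(\tau)=W(p(\tau))/W(x)$. Either find $k$ with $|\chi(r_2\omega^k)|^2\ge1+\eta$, or verify that $|\chi(r_2\omega^k)|^2\le1+2\eta$ for all $k$. In the first case, replace $x$ by $p(r_2\omega^k)^\#$, apply the stopping rule, and go to Step 1. In the second case, return $x$ and $r=r_3$.

**Lemma 3.2.** *Started at an active point $x$, Algorithm 1 makes $O(S^2)$ passes and produces only regular points. Unless the method stops, it returns an active point $\hat x$ and a radius $r$ such that $\psi(\hat x)\ge\psi(x)$ and*

$$r\le\rho(\hat x)\le e^{6\kappa}r,\qquad \left|\frac{W(\hat x(\tau))}{W(\hat x)}-1\right|\le\frac13\quad(|\tau|<r). \tag{7}$$

*Proof.* Consider one pass, and write $\rho=\rho(x)$. For $|\tau|\le(1-\kappa)\rho$, Equation (5) gives

$$\|p(\tau)-x(\tau)\|\le2(1-\kappa)^m/\kappa\le2^{-13S}.$$

So every radius up to $(1-\kappa)\rho$ is accepted. Hence $r_0\ge(1-\kappa)^2\rho$, and Step 2 tests $O(S^2)$ radii.

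Next we show that $p$ maps a whole disc into the domain. Put $p_k=p(r_0\omega^k)$. For $\tau=cr_0e^{i\phi}$ with $0\le c\le1-\kappa$, define the real numbers

$$b_k=\frac1N\sum_{|j|\le m}c^{|j|}e^{ij\phi}\omega^{-jk}.$$

Since $N=2m+1$, orthogonality of the roots of unity gives

$$\sum_kb_k=1,\qquad \sum_kb_kp_k=p(\tau),\qquad \frac1N\sum_kp_k=x .$$

Comparison with the Poisson kernel gives

$$Nb_k\ge\frac{1-c}{1+c}-\frac{2c^{m+1}}{1-c}\ge\frac\kappa4 .$$

Thus $p(\tau)$ is a convex combination of $x$, with weight $\kappa/4$, and of the points $p_k\in\Omega$. By concavity of $\delta$,

$$\delta(p(\tau))\ge\frac\kappa4\,2\delta_0+\Big(1-\frac\kappa4\Big)(\delta_0-2^{-4S})\ge\delta_0+2^{-2S}\qquad(|\tau|\le r_1). \tag{8}$$

On this disc, $H\circ p$ is holomorphic and bounded by $2^S$. It vanishes to order at least $m+1$ at zero. The Schwarz lemma gives

$$\|H(p(\tau))\|\le2^{-13S}\qquad(|\tau|\le r_2). \tag{9}$$

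Suppose that the first case of Step 3 occurs. By (8) and (9), Lemma 3.1 applies to $p(r_2\omega^k)$. The new point has $\delta>\delta_0$, and $\ln|W|$ has increased by at least

$$\ln\big(\sqrt{1+\eta}-2^{-2S}\big)\ge\eta/4 .$$

So the new point is regular. If it is active, then $\psi$ has not decreased, by (6). As $|W|\le2^S$, this case occurs $O(S/\eta)=O(S^2)$ times.

Suppose that the second case occurs. Let $\tilde\chi=1+\sum_{j=1}^mc_j\tau^j$ be the Taylor polynomial of $\chi$. Since $|\chi|\le2^{2S}$ for $|\tau|\le r_1$, we have $|\chi-\tilde\chi|\le2^{-11S}$ for $|\tau|\le r_2$. The discrete Parseval identity then gives $\sum_{j=1}^m|c_j|^2r_2^{2j}\le3\eta$. By the Cauchy-Schwarz inequality,

$$|\chi(\tau)-1|\le\sqrt{3\eta/\kappa}+2^{-11S}\le\tfrac14\qquad(|\tau|\le r_3).$$

Hence Lemma 3.1 applies to $p(\tau)$ throughout this disc. The holomorphic map $p(\tau)^\#$ solves $H=0$, has last coordinate $t+\tau$, and equals $x$ at zero. It is therefore the branch. By (8), its values lie in $\{\delta>\delta_0\}$, so $r_3\le\rho$. Also $r_3\ge(1-\kappa)^5\rho\ge e^{-6\kappa}\rho$. The last inequality in (7) follows from $1/4+2^{-2S}\le1/3$. ∎

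**Algorithm 2** (the modified method).

Step 1: Run Algorithm 1 from $x^0$ to obtain a pair $(x,r)$.

Step 2: To each of the $N$ points $x(r\omega^k/2)=p(r\omega^k/2)^\#$, apply the stopping rule and then Algorithm 1.

Step 3: For each returned pair, compute the score $\ln|W|+\beta\ln^2(2/r)$ with error at most $\beta/1000$. Replace $(x,r)$ by a pair with the largest computed score, and go to Step 2.

The next lemma shows that this method cannot stagnate. It is here that the square in the merit function is needed.

**Lemma 3.3.** *Let $(x,r)$ be returned by Algorithm 1, and suppose that all the points $x(r\omega^k/2)$ are active. Then one of them has merit at least $\psi(x)+\beta/20$.*

*Proof.* Write $\rho=\rho(x)$ and $s=s(x)$. There is a point $\tau_*$ with $|\tau_*|=\rho$ near which the branch has no holomorphic extension with values in $\{\delta>\delta_0\}$. Otherwise, by compactness of the circle, it would extend to a larger disc.

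Let $\tau=r\omega^k/2$. The branch through $x(\tau)$ continues the branch through $x$. Hence $\rho(x(\tau))\le|\tau_*-\tau|<2$. With $w(\tau)=-\log(1-\tau/\tau_*)$, this reads

$$s(x(\tau))\ge s+\operatorname{Re}w(\tau)>0 .$$

Now $(\operatorname{Re}w)^2=\frac12\operatorname{Re}(w^2)+\frac12|w|^2$. Therefore

$$\psi(x(\tau))-\psi(x)\ge\operatorname{Re}g(\tau)+\tfrac12\beta|w(\tau)|^2, \tag{10}$$

where

$$g(\tau)=\log\frac{W(x(\tau))}{W(x)}+2\beta s\,w(\tau)+\tfrac12\beta w(\tau)^2 .$$

By (7), $g$ is holomorphic for $|\tau|<r$, and $g(0)=0$. For $|\tau|\le3r/4$, its first term has modulus at most $\ln(3/2)$, and $|w|\le\ln4$. So $|g|\le1$ there. Averaging the Taylor series of $g$ over the $N$ points leaves only the powers divisible by $N$. Thus

$$\Big|\frac1N\sum_kg(r\omega^k/2)\Big|\le\sum_{j\ge1}(2/3)^{jN}\le\frac\beta{60}.$$

For $|\tau|=r/2$, we have $e^{|w|}-1\ge|e^{-w}-1|=r/(2\rho)\ge0.49$. Hence $|w|^2/2\ge1/15$. The average of the right side of (10) is therefore at least $\beta/15-\beta/60=\beta/20$. ∎

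**Theorem 3.4.** *For any data as above, Algorithm 2 yields a rational point $x\in\Omega$ that satisfies (2). It is deterministic, and its cost is polynomial in $L$ and in the bit length of $x^0$. The coordinates of $x$ have $O(nL^2)$ binary digits after the point, and $\|x-x^0\|$ is bounded by a polynomial in $L$.*

*Proof.* **Termination.** We show by induction that the current point satisfies $\psi(x)\ge\psi(x^0)$. This holds after Step 1, by Lemma 3.2. It implies $|W(x)|\ge e^{-\eta/4}|W(x^0)|$ by (6). So the points in Step 2 are regular, by (7).

Suppose that the method does not stop in this round. By (7), each computed score differs from the corresponding merit by at most

$$\beta(72S\kappa+36\kappa^2)+\beta/1000\le\beta/100 .$$

By Lemmas 3.2 and 3.3, the round increases $\psi$ by at least $\beta/20-\beta/50>\beta/40$. Since $|\psi|\le S$ at active points, the method stops after $O(S/\beta)=O(S^4)$ rounds.

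**The final point.** It is regular and has $\delta(x)\le2^{-L-1}$. From $H(x)=0$ we get $\|F(x)-F(x^0)\|\le2^{-L-1}$. Also,

$$2^{-\Lambda-1}\le|W(x)|\le2^\Lambda\exp\big((2\Lambda+1)\operatorname{Re}\ell(x-x^0)\big),$$

so $\operatorname{Re}\ell(x-x^0)\ge-\ln2$. After the real and imaginary parts of $x$ are rounded to multiples of $2^{-3S}$, the point still lies in $\Omega$ and satisfies (2).

**Bit cost.** The algorithm makes polynomially many comparisons, and each allows an error of at least $2^{-O(S)}$. It remains to compute each quantity with error $2^{-b}$ in time polynomial in $b$, $L$ and the length of $x^0$.

Difference quotients give $DH$, and hence $J$ and $W$, because $D^2H$ is bounded on $U$.

The last coordinate of each regular point produced is that of $x^0$ plus polynomially many terms $c\omega^k$. Here each $c$ is rational and of polynomial length. We store this sum exactly, and we store the other coordinates with error at most $2^{-9S}$. From these data, the contraction in Lemma 3.1 recovers the exact regular point to any precision. So rounding errors do not accumulate from one point to the next.

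By (4), the same contraction evaluates the branch on the circle $|\tau|=2^{-9S}$. Take the discrete Fourier transform of its values at $N'>m$ equally spaced points. By (4) and (5), this gives $a_0,\dots,a_m$ with aliasing error at most $4\cdot2^{8Sm-SN'}$. Errors in the values are magnified by at most $2^{9Sm}$. Thus a polynomial $N'$ and a polynomial working precision suffice to compute $p$.

Finally, (8) shows that the coefficients of $p$ satisfy (5) with $r_1$ in place of $\rho(x)$. So each new regular point is within $2/\kappa+1$ of the point it came from. This bounds $\|x-x^0\|$ and the lengths of all stored points. ∎

## 4 Sparse systems and eigenvalue problems

Let $\mathcal A\subset\mathbb Z^n$ be a finite set, written in binary, whose convex hull $Q$ has dimension $n$. We assume that $0\in\mathcal A$; this can be arranged by multiplying the equations by monomials. We represent a point $\lambda\in(\mathbb C\setminus\{0\})^n$ by its logarithm, $\lambda=e^z$ coordinatewise. Put

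$$h(z)=\max_{a\in\mathcal A}\langle a,\operatorname{Re}z\rangle\ge0,\qquad\text{so that}\qquad e^{h(z)}=\max_{a\in\mathcal A}|\lambda^a| .$$

Let $d$ be a positive integer. We say that a Laurent polynomial $f$ has *type $d$* if $e^{-dh(z)}f(e^z)$ is given and has modulus at most $1$ for all $z$.

The main instance is a list of terms with exponents in $dQ$ and rational coefficients whose moduli sum to at most $1$. Each term of $e^{-dh(z)}f(e^z)$ then involves the exponential of a rational number with nonpositive real part. This can be approximated in time polynomial in the binary lengths.

Suppose that $|f(e^z)|\le\varepsilon e^{dh(z)}$, and let $a\in\mathcal A$ attain $h(z)$. Subtracting $f(\lambda)\lambda^{-da}$ from the coefficient of $f$ at the exponent $da$ makes $\lambda=e^z$ an exact zero. This changes one coefficient by at most $\varepsilon$, so the inequality is a backward error bound. Throughout, $0<\varepsilon\le1/2$.

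To use Theorem 3.4, we add a variable $w\in\mathbb C$. For $x=(z,w)$, put $\hat h(x)=h(z)+\operatorname{Re}w$. Choose affinely independent points $a_0=0,a_1,\dots,a_n$ of $\mathcal A$. The forms

$$\zeta_k=\langle a_k,z\rangle+w\qquad(0\le k\le n)$$

are coordinates on $\mathbb C^{n+1}$, and $\operatorname{Re}\zeta_k\le\hat h$.

**Lemma 4.1.** *Let $R\ge2$, $d\ge1$, $E\ge1$ and $B\ge0$ be integers. Put $B'=B+nR+3$ and*

$$\Omega=\{x:\ \hat h(x)<R/d,\ \ \operatorname{Re}\zeta_k>-B'\text{ for all }k\}.$$

*Let $F$ be a given holomorphic map on $\Omega$ with at most $n$ components and $\|F\|\le2^E$. Let $x^0$ be rational, with $\hat h(x^0)=0$ and $\sum_k\operatorname{Re}\zeta_k(x^0)\ge-B$. Then one can compute a rational $x\in\Omega$ with*

$$\hat h(x)\ge\frac{R-1}d,\qquad \|F(x)-F(x^0)\|\le2^{-E},\qquad \sum_k\operatorname{Re}\zeta_k(x)\ge-B-1 .$$

*The cost is polynomial in $R$, $E$, $B$, $\log d$ and the bit lengths of $\mathcal A$ and $x^0$.*

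*Proof.* In the coordinates $\zeta_k/B'$, the set $\Omega$ is a domain. It is an intersection of half-spaces $\operatorname{Re}\varphi<c$. By Cramer's rule, the forms $\varphi$ have real rational coefficients of polynomial length. On $\Omega$, the distance $\delta$ is the minimum of the numbers $(c-\operatorname{Re}\varphi)/\|\varphi\|_1$, so it can be computed exactly.

Choose a polynomially bounded $L\ge\max\{E,(n+1)B'\}$ such that $2^{-L}\|\varphi\|_1\le1/d$ for all these forms. At $x^0$ we have $-B\le\operatorname{Re}\zeta_k\le0$. So every inequality has slack at least $1/d$, and $\delta(x^0)\ge2^{-L}$.

Pad $F$ with zero components, and apply Theorem 3.4 with $\ell=\sum_k\zeta_k$. This gives the last two assertions. It also shows that some inequality has slack at most $1/d$ at $x$. Since every $\operatorname{Re}\zeta_k(x)$ is below $R$, the third assertion gives

$$\operatorname{Re}\zeta_k(x)\ge-B-1-nR=-B'+2 .$$

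So the inequality with small slack is one of those that define $\hat h<R/d$. ∎

**Theorem 4.2.** *Let $f_1,\dots,f_n$ have type $D$. One can deterministically compute a rational $z\in\mathbb C^n$ with*

$$|f_i(e^z)|\le\varepsilon\,e^{h(z)}\qquad(1\le i\le n).$$

*The cost is polynomial in $D$, $\log(1/\varepsilon)$ and the bit length of $\mathcal A$.*

*Proof.* Take $R=\lceil\log_2(1/\varepsilon)\rceil+3$, $d=1$, $B=0$, $x^0=0$ and $F_i(z,w)=e^wf_i(e^z)$. Since $w=\zeta_0$, on $\Omega$ we have $-B'<\operatorname{Re}w<R$ and $h(z)<R+B'$. Hence $|F_i|\le e^{R+D(R+B')}$, and Lemma 4.1 applies with a polynomially bounded $E$.

As $|F_i(0)|\le1$, the output satisfies $|F_i(x)|\le2$. Therefore

$$|f_i(e^z)|\le2e^{-\operatorname{Re}w}=2e^{h(z)-\hat h(x)}\le2e^{1-R}e^{h(z)}\le\varepsilon e^{h(z)}.\qquad∎$$

With $D=1$, this solves every unmixed sparse system with a full-dimensional polytope in polynomial time. For general $D$, it covers mixed systems whose Newton polytopes lie between $Q$ and $DQ$, and only coefficients with exponents in $\mathcal A$ are perturbed. We now apply it to two eigenvalue problems.

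**Example 2** (sparse multiparameter eigenvalue problems). Consider

$$T_i(\lambda)u_i=0,\qquad T_i(\lambda)=\sum_{a\in\mathcal A}\lambda^aA_{i,a}\qquad(1\le i\le n).$$

Here the $A_{i,a}$ are rational matrices of order $\nu_i$, with $\sum_a\|A_{i,a}\|_2\le1$. The usual linear problem has $\mathcal A=\{0,e_1,\dots,e_n\}$.

Put $D=\max_i\nu_i$. Each $f_i=\det T_i$ has type $D$ and can be evaluated in polynomial time. Theorem 4.2, with accuracy $(\varepsilon/(4D))^D$, gives $\lambda=e^z$ such that the smallest singular value of each $e^{-h(z)}T_i(\lambda)$ is at most $\varepsilon/(4D)$.

Approximate this matrix, within $\varepsilon/(4D)$ in the spectral norm, by a rational matrix $B_i$. If $B_i$ is singular, let $u_i$ be a null vector. Otherwise, let $u_i$ be a longest column of $B_i^{-1}$. In both cases $\|B_iu_i\|_2\le\frac\varepsilon2\|u_i\|_2$. Hence

$$\|T_i(\lambda)u_i\|_2\le\varepsilon e^{h(z)}\|u_i\|_2\qquad(1\le i\le n).$$

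So $(\lambda,u_1,\dots,u_n)$ is an exact eigen pair after one coefficient of each $T_i$ is changed by a matrix of rank at most one and norm at most $\varepsilon$. The time is polynomial in the input length and $\log(1/\varepsilon)$, with the number of parameters as part of the input. No definiteness or nonsingularity is assumed.

**Example 3** (sparse tensors of high order). Let $G:\mathbb C^n\to\mathbb C^n$ be a homogeneous polynomial map of degree $d\ge1$, listed by its terms. Suppose that the coefficients are rational and that their moduli sum to at most $1$ in each component. Put $u_1=1$, and regard $u_2,\dots,u_n,\mu$ as the variables. Let $\mathcal A$ consist of the exponents of $u_j^d$ and $\mu u_j$, for $1\le j\le n$. Then

$$e^h=\max\{\|u\|^d,\ |\mu|\,\|u\|\},$$

and $f_i=(G_i(u)-\mu u_i)/2$ has type $1$. Theorem 4.2, with accuracy $\varepsilon/4$, gives $\|G(u)-\mu u\|\le\varepsilon e^h/2$. This implies $|\mu|\,\|u\|\le\|u\|^d+e^h/2$, and hence $e^h\le2\|u\|^d$. Thus we obtain a complex approximate eigen pair,

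$$\|G(u)-\mu u\|\le\varepsilon\|u\|^d,\qquad u\ne0,$$

in time polynomial in the sparse input length and $\log(1/\varepsilon)$. By contrast, approximating a real eigenvector of a real tensor is NP-hard already for tensors of order three [8].

## 5 With restarting

A single run does not suffice when the degrees of the equations differ by exponential factors. We then add the equations in order of increasing degree, and restart on a narrower domain each time.

**Theorem 5.1.** *Let $\mathcal A$ be as in Section 4, and let $f_i$ have type $d_i$ for $1\le i\le n$. One can deterministically compute a rational $z\in\mathbb C^n$ with*

$$|f_i(e^z)|\le\varepsilon\,e^{d_ih(z)}\qquad(1\le i\le n).$$

*The cost is polynomial in $\log\max_id_i$, $\log(1/\varepsilon)$ and the bit length of $\mathcal A$.*

*Proof.* Order the equations so that $d_1\le\dots\le d_n$. Put

$$\epsilon_j(z)=e^{-d_jh(z)}|f_j(e^z)|\le1,\qquad F_j(z,w)=e^{d_jw}f_j(e^z).$$

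Then $|F_j(x)|=\epsilon_j(z)e^{d_j\hat h(x)}$. Let $R=\lceil\log_2(1/\varepsilon)\rceil+3$ and $E=2R+n$. Thus $e^R\le2^E$ and $n2^{-E}\le\varepsilon/2$.

Stage $i$ starts from a point $x^0=(z^0,w^0)$ with

$$\hat h(x^0)=0,\qquad \sum_k\operatorname{Re}\zeta_k(x^0)\ge-B,\qquad B=(i-1)\big((n+1)R+1\big).$$

The first stage starts from zero. Apply Lemma 4.1 with $d=d_i$ to $(F_1,\dots,F_i)$. These functions are bounded by $e^R$ on $\Omega$, because $d_j\le d_i$ for $j\le i$.

The output $x=(z,w)$ has $\hat h(x)\ge(R-1)/d_i>0$. Therefore

$$\epsilon_j(z)\le|F_j(x)|\le\epsilon_j(z^0)+2^{-E}\quad(j<i),\qquad \epsilon_i(z)\le2e^{1-R}\le\varepsilon/2 .$$

Now subtract $\hat h(x)$ from $w$. This leaves every $\epsilon_j$ unchanged, restores $\hat h=0$, and lowers $\sum_k\operatorname{Re}\zeta_k$ by at most $(n+1)R$. So it gives a valid start for the next stage.

After $n$ stages, every $\epsilon_j$ is at most $\varepsilon/2+n2^{-E}\le\varepsilon$. The choice of $L$ in Lemma 4.1 does not depend on the length of $x^0$. By the last sentence of Theorem 3.4, the lengths of the starting points therefore remain polynomially bounded. ∎

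Take $\mathcal A=\{0,e_1,\dots,e_n\}$, so that $e^{h(z)}=\|(1,\lambda)\|$. Let $f_1,\dots,f_n$ be any sparse homogeneous polynomials in $n+1$ variables, with degrees $d_i\ge1$ in binary and with rational coefficients whose moduli sum to at most $1$ in each. Theorem 5.1 finds, in polynomial time, a vector $x\ne0$ with $|f_i(x)|\le\varepsilon\|x\|^{d_i}$ for all $i$.

We finally return to the reduction of the residual norm, which motivated the least squares correction.

**Theorem 5.2.** *Let $\Omega\subset\mathbb C^n$ be a given domain, and let $F:\Omega\to\mathbb C^n$ be a given holomorphic map with $\|F\|_2\le1$. Let $x^0$ be rational, with $\delta(x^0)\ge\varepsilon$. One can deterministically compute $x\in\Omega$ such that either*

$$\|F(x)\|_2\le\varepsilon,$$

*or else*

$$\delta(x)\le\varepsilon\qquad\text{and}\qquad\|F(x)\|_2\le\|F(x^0)\|_2+\varepsilon .$$

*The cost is polynomial in $n$, $\log(1/\varepsilon)$ and the bit length of $x^0$.*

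*Proof.* We may assume that $\varepsilon$ is a power of two. Put $\gamma_j=\min\{1,2^j\varepsilon\}$ and $\Gamma_j=\sum_{0\le i<j}\gamma_i$. Then $\Gamma_j\ge\gamma_j-\varepsilon$. Let $L$ be a sufficiently large constant multiple of $n+\log_2(1/\varepsilon)$.

Stage $j\ge0$ starts from a point $x^j$ with $\delta(x^j)\ge\varepsilon/2$. Apply Theorem 3.4 to the map $e^{\gamma_jt}F(x)$ on $\Omega\times\{|\operatorname{Re}t|<1\}$, with starting point $(x^j,0)$ and $\ell=4t$. The output $(x,t)$ satisfies

$$\operatorname{Re}t\ge-\tfrac14,\qquad \|F(x)\|_2\le e^{-\gamma_j\operatorname{Re}t}\|F(x^j)\|_2+3\sqrt n\,2^{-L}.$$

By approximating $\delta(x)$, we verify either that $\delta(x)\le\varepsilon$ or that $\delta(x)\ge\varepsilon/2$. In the first case we stop. In the second case, the part of the boundary near $(x,t)$ must be $\operatorname{Re}t=1$. Then $\operatorname{Re}t\ge1/2$, and we put $x^{j+1}=x$. By induction,

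$$\|F(x^j)\|_2\le e^{-\Gamma_j/2}\|F(x^0)\|_2+3j\sqrt n\,2^{-L}.$$

If no stop occurs, this is at most $\varepsilon$ after $O(\log(1/\varepsilon))$ stages.

Suppose that a stop occurs earlier, at stage $j$. Since $\gamma_j/4-\Gamma_j/2\le\varepsilon/4$, we obtain

$$\|F(x)\|_2\le e^{\varepsilon/4}\|F(x^0)\|_2+4(j+1)\sqrt n\,2^{-L}\le\|F(x^0)\|_2+\varepsilon .$$

The lengths of the points $x^j$ are bounded as in Theorem 5.1. ∎

In particular, if the residual exceeds $\|F(x^0)\|_2+\varepsilon$ everywhere within $\varepsilon$ of the boundary, then the method finds an approximate zero inside the prescribed domain. The cost does not depend on the multiplicities of the zeros or on the stationary points of the residual.

## 6 Conclusion and future work

A least squares correction stagnates only at a singular correction matrix. For holomorphic equations, such matrices can be avoided by maximizing a merit function built from the determinant and the radius of the current branch. This gives deterministic worst-case polynomial time, with exponents in binary, for unmixed sparse systems, for integer dilates of a common polytope, and for the eigenvalue problems of Examples 2 and 3.

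The guarantees concern the normwise backward error of one complex solution. They do not bound the distance to an exact zero, and they do not select the eigenvalue nearest to a target. The exponents in the running time are large, and the method has not been implemented. Arbitrary mixed systems, including general multihomogeneous ones, are not covered when each residual is measured against its own Newton polytope. For them, the level set may reach a part of the boundary where only some of the residuals are small. Removing this restriction is the main problem left open.

## References

1. M. Aldi, S. Gharibian and D. Rudolph, An unholy trinity: TFNP, polynomial systems, and the quantum satisfiability problem, arXiv:2412.19623.
2. J. Banks, J. Garza-Vargas and N. Srivastava, Global convergence of Hessenberg shifted QR III: approximate Ritz values via shifted inverse iteration, arXiv:2205.06804.
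3. C. Beltrán and L. M. Pardo, Fast linear homotopy to find approximate zeros of polynomial systems, Found. Comput. Math. 11 (2011).
4. P. Bürgisser and F. Cucker, On a problem posed by Steve Smale, Ann. of Math. 174 (2011).
5. P. Bürgisser, F. Cucker and P. Lairez, Rigid continuation paths II. Structured polynomial systems, arXiv:2010.10997.
6. M. J. Colbrook, Deterministic regularisation of the nonsymmetric eigenproblem, arXiv:2611.28614.
7. E. Graf and A. Townsend, A contour method for multiparameter eigenvalue problems, arXiv:2609.24943.
8. C. J. Hillar and L.-H. Lim, Most tensor problems are NP-hard, J. ACM 60 (2013).
9. G. Jindal and M. Sagraloff, Efficiently computing real roots of sparse polynomials, Proc. ISSAC 2017.
10. P. Lairez, A deterministic algorithm to compute approximate roots of polynomial systems in polynomial average time, Found. Comput. Math. 17 (2017).
11. G. Malajovich, Complexity of sparse polynomial solving: homotopy on toric varieties and the condition metric, Found. Comput. Math. 19 (2019).
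12. G. Paouris, K. Phillipson and J. M. Rojas, A faster solution to Smale's 17th problem I: real binomial systems, Proc. ISSAC 2019.
13. B. N. Parlett, The Rayleigh quotient iteration and some generalizations for nonnormal matrices, Math. Comp. 28 (1974).
14. M. Ravibabu, A modification of the Jacobi-Davidson method, arXiv:1902.02285.
15. J. M. Rojas and Y. Ye, On solving univariate sparse polynomials in logarithmic time, J. Complexity 21 (2005).
16. M. Shub and S. Smale, Computational complexity: on the geometry of polynomials and a theory of cost I, Ann. Sci. École Norm. Sup. 18 (1985).
17. G. L. G. Sleijpen and H. A. van der Vorst, A Jacobi-Davidson iteration method for linear eigenvalue problems, SIAM J. Matrix Anal. Appl. 17 (1996).
18. S. Telen, M. Van Barel and J. Verschelde, A robust numerical path tracking algorithm for polynomial homotopy continuation, SIAM J. Sci. Comput. 42 (2020).
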